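\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}

\setenumerate[1]{label={(\arabic*)}}

\begin{document}

\title{Which natural hypothesis classes are computably learnable?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Akbari and Harrison-Trainor proved that a natural PAC-learnable hypothesis class has a computable proper learner if its members can be computably listed. Here ``natural'' is made precise by working with degree-invariant Borel families on a cone. We replace listability by a necessary and sufficient condition: the computable members of the class must be dense in it. The result extends to any countable set of labels, and the computable learner comes within $1/m$ of the best expected excess risk that any proper learner can guarantee from $m$ examples. This answers two of their questions. We also prove their theorem on improper learning of Borel families in ZFC, without analytic determinacy. Finally, we show that the Borel assumption cannot be relaxed in ZFC: for analytic families, the characterization is equivalent to analytic determinacy.
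\end{abstract}

\section{Introduction}

A class of binary hypotheses is learnable in the Probably Approximately Correct (PAC) model \cite{Val} exactly when its Vapnik--Chervonenkis dimension \cite{VC} is finite, provided that any function may serve as a learner. Agarwal, Ananthakrishnan, Ben-David, Lechner, and Urner \cite{AAB} showed that this fails for \textit{computable} PAC (CPAC) learning. Sterkenburg \cite{Ste} and Delle Rose, Kozachinskiy, Rojas, and Steifer \cite{DKRS} then separated several versions of CPAC learning. The strongest is proper SCPAC learning, in which the learner must output members of the class and the sample size function must also be computable.

The separating examples are built from a numbering of proofs or programs. Akbari and Harrison-Trainor \cite{AHT} asked whether such artificial constructions are unavoidable. They model a \textit{natural} class by a family $x \mapsto \mc{H}_x$ of relativizations in which $\mc{H}_x$ depends only on the Turing degree of the oracle $x$, and they ask what holds \textit{on a cone}, that is, for all sufficiently strong oracles. Their main theorem is that a natural PAC-learnable class is properly SCPAC-learnable if it is c.e.-represented, meaning that its members can be listed by an algorithm. They prove the same for closed classes, and they obtain improper learners for general classes from determinacy axioms. To our knowledge these results have not been strengthened since.

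We determine exactly which natural classes are computably learnable. The results are stated informally here and formally in Sections \ref{sec:pos} and \ref{sec:neg}. In the informal statements ``natural'' refers to degree-invariant Borel families. References to numbered statements of \cite{AHT} are to the arXiv version of July 2024.

\begin{theorem}[Informal]\label{inf:main}
A natural hypothesis class is properly CPAC-learnable if and only if it is properly PAC-learnable and its computable members are dense in it. In that case it is properly SCPAC-learnable, by a learner whose worst-case expected excess risk on $m$ examples is within $1/m$ of the optimum over all proper learners.
\end{theorem}

\noindent Density means that every finite labelling realized in the class is realized by a computable member. We assume no way of finding that member, and the class may have non-computable members as well. The theorem holds for multiclass learning with countably many labels.

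In particular, a natural PAC-learnable binary class of computable functions is properly SCPAC-learnable, however hard it is to list. This answers Questions 5.3 and 5.5 of \cite{AHT}, which concern $\Sigma^0_2$-represented and $\Pi^0_2$-represented classes. It also shows that the counterexample claimed in Theorem 5.1 of \cite{AHT} cannot exist; Remark \ref{rem:error} locates the error. The next result measures how restrictive listability is.

\begin{theorem}[Informal]
A natural hypothesis class which is c.e.-represented, or even $\Sigma^0_2$-represented, does not depend on the oracle.
\end{theorem}

\noindent The same is true of closed classes \cite[Proposition 4.3]{AHT}. So both of the earlier theorems on proper learning apply only to families that are constant on a cone. Theorem \ref{inf:main} also covers families that do vary, such as the $x$-computable half-planes. For improper learning no density assumption is needed.

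\begin{theorem}[Informal]\label{inf:improper}
Every natural PAC-learnable hypothesis class is improperly SCPAC-learnable. This is provable in ZFC, even for analytic families.
\end{theorem}

\noindent For Borel families of binary classes this was derived from analytic determinacy in \cite[Corollary 4.6]{AHT}, and it was asked there whether it can fail in a model of ZFC. Our last result shows that large cardinals become necessary immediately beyond the scope of these theorems.

\begin{theorem}[Informal]\label{inf:neg}
Theorem \ref{inf:main} for analytic families is equivalent to analytic determinacy. So is Theorem \ref{inf:improper} for coanalytic families of c.e.-represented binary classes.
\end{theorem}

\noindent This has the longest proof. From a real without a sharp we construct a coanalytic partial function from the Turing degrees to the reals which takes every value on every cone.

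Several ingredients come from earlier work. That density is necessary was observed by Kattermann and Krapp \cite{KK}, who also showed that a proper SCPAC learner requires a dense c.e.-represented subclass. The idea of stabilizing the finite labellings on a cone and then putting them into the oracle is from \cite{AHT}. Our main tool is Martin's pointed tree lemma \cite[Lemma 3.5]{MSS}, used as in the computable uniformization lemma of Lutz and Siskind \cite[Lemma 2.5]{LS}. We apply it to all finite labellings at once, with a different representative of the oracle's degree for each. The proof of Theorem \ref{inf:neg} builds on the proofs by Harrington \cite{Har} and Sami \cite{Sam} that analytic determinacy implies the existence of sharps.

\section{Preliminaries and notation}

\subsection{Statistical learning theory}

We follow \cite{SB}. The domain is $\N$, and the label space $\mc{Y}$ is either $\N$ or $\{0,\ldots,k-1\}$ for some $k \geq 2$. The \textit{binary} case is $\mc{Y} = \{0,1\}$. A \textit{hypothesis class} is a non-empty set $\mc{H} \subseteq \mc{Y}^\N$. A \textit{sample} $S$ is a non-empty finite sequence from $\N \times \mc{Y}$, and $\max S$ is the largest domain point in it. For a distribution $\mc{D}$ on $\N \times \mc{Y}$ put
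\[ L_{\mc{D}}(h) = \Pr_{(u,\ell) \sim \mc{D}}[h(u) \neq \ell], \qquad L_{\mc{D}}(\mc{H}) = \inf_{h \in \mc{H}} L_{\mc{D}}(h). \]
A \textit{learner} is a function $A$ from samples to $\mc{Y}^\N$. It is \textit{proper} for $\mc{H}$ if its values lie in $\mc{H}$. It is an \textit{empirical risk minimizer} (ERM) if moreover $A(S)$ makes the fewest errors on $S$ among members of $\mc{H}$.

\begin{definition}
A learner $A$ is a \textit{PAC learner} for $\mc{H}$ if there is a \textit{sample size function} $M$ such that for all rational $\epsilon,\delta \in (0,1)$, all $m \geq M(\epsilon,\delta)$, and all $\mc{D}$,
\[ \Pr_{S \sim \mc{D}^m}\big[L_{\mc{D}}(A(S)) \leq L_{\mc{D}}(\mc{H}) + \epsilon\big] \geq 1 - \delta. \]
The class is \textit{(properly) PAC-learnable} if it has a (proper) PAC learner.
\end{definition}

\noindent For binary classes both notions are equivalent to finite VC dimension. To compare learners we use the worst-case expected excess risk and its optimum,
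\[ R_m(A,\mc{H}) = \sup_{\mc{D}} \big( \E_{S \sim \mc{D}^m} L_{\mc{D}}(A(S)) - L_{\mc{D}}(\mc{H}) \big), \qquad R_m(\mc{H}) = \inf_{A \text{ proper for } \mc{H}} R_m(A,\mc{H}). \]
The excess risk of a proper learner lies in $[0,1]$. So a proper PAC learner has $R_m(A,\mc{H}) \to 0$. Conversely, if $A$ is proper and $R_m(A,\mc{H}) \leq \rho_m$ with $\rho_m \to 0$, then by Markov's inequality $A$ is a PAC learner with sample size function
\begin{equation}\label{eq:markov}
M(\epsilon,\delta) = \min\{n \geq 1 : \rho_m \leq \epsilon\delta \text{ for all } m \geq n\}.
\end{equation}

Let $T(\mc{H}) \subseteq \mc{Y}^{<\N}$ be the tree of finite initial segments of members of $\mc{H}$. Its set of paths $[T(\mc{H})]$ is the closure of $\mc{H}$. If $h$ and $h'$ agree on $\{0,\ldots,n\}$, then
\begin{equation}\label{eq:tail}
|L_{\mc{D}}(h) - L_{\mc{D}}(h')| \leq \Pr_{(u,\ell) \sim \mc{D}}[u > n].
\end{equation}
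Hence $L_{\mc{D}}(\mc{H}) = L_{\mc{D}}([T(\mc{H})])$ for every $\mc{D}$.

\subsection{Computable learning theory}

Elements of $2^\N$ are called \textit{reals} or \textit{oracles}. We write $\Phi_e^x$ for the $e$th partial $x$-computable function and $x'$ for the Turing jump. A learner $A$ is \textit{$x$-computable} if $(S,n) \mapsto A(S)(n)$ is $x$-computable. Equivalently, $x$ computes from $S$ an index for $A(S)$ relative to $x$.

\begin{definition}
A hypothesis class $\mc{H}$ is:
\begin{enumerate}
\item \textit{CPAC$^x$-learnable} if it has an $x$-computable PAC learner, and \textit{SCPAC$^x$-learnable} if the sample size function can also be taken $x$-computable. We add \textit{properly} if the learner must be proper, and \textit{improperly} if it need not be;
\item \textit{c.e.-represented} (\textit{$\Sigma^0_2$-represented}) relative to $x$ if $\mc{H} = \{\Phi^x_e : e \in U\}$ for a set $U$ which is c.e.\ ($\Sigma^0_2$) relative to $x$;
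\item \textit{$x$-dense} if every $\sigma \in T(\mc{H})$ extends to an $x$-computable member of $\mc{H}$.
\end{enumerate}
\end{definition}

\begin{lemma}[see \cite{KK}]\label{lem:necessary}
A properly CPAC$^x$-learnable class is $x$-dense.
\end{lemma}
\begin{proof}
Let $\sigma \in T(\mc{H})$ have length $n \geq 1$, and let $\mc{D}$ be uniform on $\{(i,\sigma(i)) : i < n\}$. Then $L_{\mc{D}}(\mc{H}) = 0$, so on some sample the learner outputs an $h$ with $L_{\mc{D}}(h) < 1/n$. This $h$ is an $x$-computable member of $\mc{H}$ extending $\sigma$.
\end{proof}

A \textit{$d$-witness} for a binary class assigns to each set of $d+1$ domain points a labelling of them which no member of the class realizes. We will use the following in Section \ref{sec:neg}.

\begin{theorem}[Sterkenburg \cite{Ste}, relativized]\label{thm:witness}
An improperly CPAC$^x$-learnable binary class has an $x$-computable $d$-witness for some $d$.
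\end{theorem}

\section{Working on a cone}

We work in ZFC unless we say otherwise. The \textit{cone} with base $b$ is $\{x : x \geq_T b\}$. A set of reals is \textit{cofinal} if it meets every cone, and \textit{degree-invariant} if it is closed under $\equiv_T$. By joining bases, an intersection of countably many cones contains a cone. Equivalently, if a countable union is cofinal, then so is one of its terms.

\begin{definition}[\cite{AHT}]
A family $x \mapsto \mc{H}_x$ of hypothesis classes is \textit{degree-invariant} if $x \equiv_T y$ implies $\mc{H}_x = \mc{H}_y$. It is \textit{Borel}, \textit{analytic}, or \textit{coanalytic} if the set $\{(x,h) : h \in \mc{H}_x\}$ is.
\end{definition}

Borel games are determined \cite{Mar75}. \textit{Analytic determinacy} asserts the same of analytic games, or equivalently of coanalytic games. It holds if and only if $c^\sharp$ exists for every real $c$ \cite{Mar70,Har}. The axiom of determinacy (AD) asserts it of all games on $\N$.

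We need Martin's pointed tree lemma in the following form. Note that the set $A$ need not be degree-invariant.

\begin{lemma}[Martin; see {\cite[Lemma 3.5]{MSS}}]\label{lem:martin}
There is a total computable operation $(s,z) \mapsto s*z$ on reals with the following property. For every cofinal Borel set $A$ there is a real $s$ such that
\[ s * z \in A \quad\text{and}\quad s*z \equiv_T z \qquad \text{for all } z \geq_T s. \]
The same holds for analytic and coanalytic $A$ under analytic determinacy, and for all $A$ in ZF + AD.
\end{lemma}
\begin{proof}
Players I and II alternate bits, producing reals $y$ and $z$ respectively. Regard $s$ as a strategy for I, and let $s*z$ be its play against $z$. Player I wins if either $y \not\leq_T z$, or both $y \in A$ and $z \leq_T y$. In each case this game is determined. Player I defeats any strategy $\tau$ for II by playing some $y \in A$ with $y \geq_T \tau$. So I has a winning strategy $s$. If $z \geq_T s$ then $s*z \leq_T z$, and therefore $s*z \in A$ and $z \leq_T s*z$.
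\end{proof}

In particular, a cofinal degree-invariant Borel set contains a cone; this is Martin's cone theorem \cite{Mar68}. The cone theorem for analytic sets is not provable in ZFC \cite{Har}, but one of its consequences is.

\begin{lemma}\label{lem:intersect}
If $A_0,A_1,\ldots$ are cofinal degree-invariant analytic sets, then $\bigcap_n A_n$ is cofinal.
\end{lemma}
\begin{proof}
Suppose that $\bigcap_n A_n$ misses a cone $C$. The sets $A_n \cap C$ are analytic and have empty intersection. By Novikov's separation theorem \cite[Theorem 28.5]{Kec}, there are Borel sets $B_n \supseteq A_n \cap C$ with empty intersection. Let
\[ B_n^* = \{x : y \in B_n \text{ for all } y \equiv_T x\} \subseteq B_n. \]
This set is degree-invariant. It is Borel, because the quantifier over $y$ can be replaced by one over indices. It contains $A_n \cap C$, so it is cofinal and hence contains a cone. Thus $\bigcap_n B_n^*$ is non-empty, a contradiction.
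\end{proof}

\section{Positive results}\label{sec:pos}

\subsection{Classes whose computable members are dense}

Here is the formal version of the main theorem.

\begin{theorem}\label{thm:main}
Let $\mc{H}_x$ be a degree-invariant Borel family of hypothesis classes. The following are equivalent.
\begin{enumerate}
\item For all $x$ on a cone, $\mc{H}_x$ is properly PAC-learnable and $x$-dense.
\item For all $x$ on a cone, $\mc{H}_x$ is properly CPAC$^x$-learnable.
\item For all $x$ on a cone, $\mc{H}_x$ is properly SCPAC$^x$-learnable.
\end{enumerate}
If they hold, then for all $x$ on a cone, $\mc{H}_x$ has an $x$-computable ERM, and (3) is witnessed by a learner $B_x$ with
\[ R_m(B_x,\mc{H}_x) \leq R_m(\mc{H}_x) + \frac{1}{m} \qquad \text{for all } m \geq 1. \]
The same is true of analytic and coanalytic families under analytic determinacy, and of all degree-invariant families in ZF + AD.
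\end{theorem}

Density gives, for each $\sigma$, a program which with oracle $x$ computes an extension of $\sigma$ in $\mc{H}_x$. The difficulty is to find that program. The cone theorem does not let us fix it, since the set of oracles for which a given program works is not degree-invariant. So we fix the program and run it on a different oracle of the same degree.

\begin{proposition}\label{prop:dense}
Let $\mc{H}_x$ be a family as in Theorem \ref{thm:main} which is $x$-dense for all $x$ on a cone. Then there are a tree $T$ and a real $b \geq_T T$ such that for every $x \geq_T b$:
\begin{enumerate}
\item $T(\mc{H}_x) = T$;
\item there are hypotheses $h^x_\sigma \in \mc{H}_x$ for $\sigma \in T$, computable from $x$ uniformly in $\sigma$, with $h^x_\sigma$ extending $\sigma$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $\sigma \in \mc{Y}^{<\N}$ and $e \in \N$, let
\[ A_{\sigma,e} = \{ y : \Phi_e^y \text{ is total, extends } \sigma, \text{ and lies in } \mc{H}_y \}. \]
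This set is Borel, analytic, or coanalytic if the family is. Let $T$ be the set of $\sigma$ for which $\bigcup_e A_{\sigma,e}$ is cofinal. For each $\sigma \in T$, choose $e_\sigma$ such that $A_{\sigma,e_\sigma}$ is cofinal, and let $s_\sigma$ be given by Lemma \ref{lem:martin} for this set. For each $\sigma \notin T$, choose the base $b_\sigma$ of a cone missing $\bigcup_e A_{\sigma,e}$. Let $b$ compute $T$, the function $\sigma \mapsto e_\sigma$, the join of the $s_\sigma$, the join of the $b_\sigma$, and the base of a cone on which density holds.

Fix $x \geq_T b$. For $\sigma \in T$ define
\[ h^x_\sigma = \Phi_{e_\sigma}^{\,s_\sigma * x}. \]
Since $s_\sigma * x \in A_{\sigma,e_\sigma}$, this function is total, extends $\sigma$, and lies in $\mc{H}_{s_\sigma * x}$. Since $s_\sigma * x \equiv_T x$, that class equals $\mc{H}_x$. The oracle $x$ computes $e_\sigma$ and $s_\sigma * x$ uniformly in $\sigma$. This proves (2), and also that $T \subseteq T(\mc{H}_x)$.

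If $\sigma \notin T$, then $x \geq_T b_\sigma$, so no $x$-computable member of $\mc{H}_x$ extends $\sigma$. By density, $\sigma \notin T(\mc{H}_x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly (3) implies (2), and (2) implies (1) by Lemma \ref{lem:necessary}. Assume (1). Take $T$, $b$, and $h^x_\sigma$ from Proposition \ref{prop:dense}, and let $\mc{C} = [T]$. For $x \geq_T b$, the class $\mc{C}$ is the closure of $\mc{H}_x$. So $L_{\mc{D}}(\mc{C}) = L_{\mc{D}}(\mc{H}_x)$ for every $\mc{D}$, and every learner proper for $\mc{H}_x$ is proper for $\mc{C}$. It follows that $R_m(\mc{C}) \leq R_m(\mc{H}_x)$. In particular $R_m(\mc{C}) \to 0$, by (1).

The quantity $R_m(A,\mc{C})$ depends only on the values of $A$ on samples of length $m$. We can therefore choose a single learner $A$, proper for $\mc{C}$ but not necessarily computable, such that
\[ R_m(A,\mc{C}) \leq R_m(\mc{C}) + \frac{1}{m(m+1)} \qquad \text{for all } m \geq 1. \]
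Let $p(S) \in T$ be the restriction of $A(S)$ to $\{0,\ldots,\max S\}$. Let $q(S)$ be a string in $T$ of length $\max S + 1$ with the fewest errors on $S$. Let $M$ be given by \eqref{eq:markov} for $\rho_m = R_m(\mc{C}) + 1/m$. The functions $p$, $q$, and $M$ are coded by reals and do not depend on $x$. Increase $b$ so that it computes them.

Fix $x \geq_T b$. Then $S \mapsto h^x_{q(S)}$ is an $x$-computable ERM for $\mc{H}_x$. Let $B_x(S) = h^x_{p(S)}$. This is an $x$-computable proper learner, and $B_x(S)$ agrees with $A(S)$ up to $\max S$. By symmetry, the last of $m+1$ independent and identically distributed points strictly exceeds all the others with probability at most $1/(m+1)$. So \eqref{eq:tail} gives, for every $\mc{D}$,
\[ \E_{S \sim \mc{D}^m} L_{\mc{D}}(B_x(S)) \leq \E_{S \sim \mc{D}^m} L_{\mc{D}}(A(S)) + \frac{1}{m+1}. \]
Consequently
\[ R_m(B_x,\mc{H}_x) \leq R_m(\mc{C}) + \frac{1}{m(m+1)} + \frac{1}{m+1} = \rho_m \leq R_m(\mc{H}_x) + \frac{1}{m}. \]
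As $\rho_m \to 0$, the learner $B_x$ is a PAC learner with the $x$-computable sample size function $M$.

Apart from Lemma \ref{lem:martin}, this proof and that of Proposition \ref{prop:dense} use only countable choice for sets of reals, which follows from AD.
\end{proof}

If $\mc{H}_x$ has at least two members, then $R_m(\mc{H}_x) = \Omega(m^{-1/2})$ by the usual lower bound for guessing the bias of a coin \cite[Chapter 28]{SB}. So the ratio $R_m(B_x,\mc{H}_x)/R_m(\mc{H}_x)$ tends to $1$.

A class of $x$-computable functions is trivially $x$-dense, which gives the following.

\begin{corollary}\label{cor:computable}
Let $\mc{H}_x$ be a degree-invariant Borel family of binary classes. Suppose that, on a cone, $\mc{H}_x$ is PAC-learnable and consists of $x$-computable functions. Then $\mc{H}_x$ is properly SCPAC$^x$-learnable on a cone.
\end{corollary}

Question 5.3 of \cite{AHT} asks for a natural $\Sigma^0_2$-represented class which is PAC-learnable but not CPAC-learnable. By the corollary there is none. Question 5.5 asks whether density suffices for a natural $\Pi^0_2$-represented PAC-learnable class. By Theorem \ref{thm:main} it does, whatever the representation.

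\begin{remark}\label{rem:error}
Corollary \ref{cor:computable} contradicts \cite[Theorem 5.1]{AHT}. The family proposed there has domain $\mathbb{Q}$, and $\mc{H}_x$ consists of the irrational cuts of the same Turing degree as $x$. One can see directly that it has an $x$-computable ERM. Fix one irrational $r \equiv_T x$. Given a sample, find a best threshold labelling of it, and output the cut at $r+q$ for a rational $q$ producing that labelling. The argument in \cite{AHT} selects the lexicographically least $x$-computable asymptotic ERM, but an infinite set of binary sequences need not have a least element.
\end{remark}

\subsection{Listable classes}

Say that $\mc{H}$ is \textit{$x$-listable} if it is contained in $\{f_n : n \in \N\}$ for some uniformly $x$-computable sequence of total functions $f_n$. A class which is c.e.-represented relative to $x$ is $x$-listable.

So is a $\Sigma^0_2$-represented class. Write its index set as $U = \{e : \exists n\ \psi(e,n)\text{ diverges}\}$ with $\psi$ partial $x$-computable. To compute $f_{e,n}(k)$, run $\Phi^x_e(k)$ and $\psi(e,n)$ in parallel. Output $\Phi_e^x(k)$ if that computation halts first, and $0$ otherwise. Every $f_{e,n}$ is total, and $f_{e,n} = \Phi^x_e$ when $\psi(e,n)$ diverges.

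\begin{theorem}\label{thm:constant}
Let $\mc{H}_x$ be a degree-invariant Borel family which is $x$-listable for all $x$ on a cone. Then there is a single countable class $\mc{C}$ with $\mc{H}_x = \mc{C}$ for all $x$ on a cone.
\end{theorem}
\begin{proof}
We combine the game of Lemma \ref{lem:martin} with the unfolded perfect set game \cite[Section 21.B]{Kec}. In each round player I plays a bit, together with two incompatible strings from $\mc{Y}^{<\N}$ extending the string selected in the previous round (initially the empty string). Player II then plays a bit, which selects one of the two. Let $y$ be a real coding the sequence of I's moves, let $z$ be the sequence of II's bits, and let $h$ be the union of the selected strings. Player I wins if either $y \not\leq_T z$, or both $z \leq_T y$ and $h \in \mc{H}_y$. This game is Borel, hence determined.

Suppose I has a winning strategy $s$. Take $x \geq_T s$ such that $\mc{H}_x$ is contained in a uniformly $x$-computable list $(f_n)$. Let II select, in round $2n$, the first of the two strings which is not an initial segment of $f_n$, and let II play $x(n)$ in round $2n+1$. The resulting run is $x$-computable, so $y \leq_T x \equiv_T z$. Since I wins, $y \equiv_T x$ and $h \in \mc{H}_y = \mc{H}_x$. But $h$ differs from every $f_n$, a contradiction.

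So II has a winning strategy $\tau$. Let $p$ be a position consistent with $\tau$ in which I is to move, and let $i$ be a bit. Say that $(p,i)$ \textit{rejects} a hypothesis $h$ if $h$ extends the last string selected in $p$, but after every legal move with bit $i$, the string selected by $\tau$ is not an initial segment of $h$. A pair $(p,i)$ cannot reject two different hypotheses, since I could offer incompatible initial segments of them. So the set $Z$ of hypotheses rejected by some pair is countable.

Suppose that $x \geq_T \tau$ and that $h \in \mc{H}_x \setminus Z$ is $x$-computable. In round $n$, let I play the bit $x(n)$ together with the first pair of strings from which $\tau$ selects an initial segment of $h$. Such a pair exists because $h \notin Z$. This run is $x$-computable and produces $h$. Hence $z \leq_T x \equiv_T y$ and $h \in \mc{H}_y$, so I defeats $\tau$, which is impossible.

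Thus $\mc{H}_x \subseteq Z$ on a cone. For each $h \in Z$, the degree-invariant Borel set $\{x : h \in \mc{H}_x\}$ contains or misses a cone. On the intersection of these countably many cones, $\mc{H}_x$ is constant.
\end{proof}

\subsection{Improper learning without large cardinals}

\begin{theorem}\label{thm:improper}
Let $\mc{H}_x$ be a degree-invariant analytic family which is PAC-learnable on a cone. Then a single learner and sample size function witness that $\mc{H}_x$ is PAC-learnable for all $x$ on a cone. In particular, $\mc{H}_x$ is improperly SCPAC$^x$-learnable on a cone.
\end{theorem}
\begin{proof}
Each set $A_\sigma = \{x : \sigma \in T(\mc{H}_x)\}$ is analytic and degree-invariant. Let $T$ be the set of $\sigma$ for which $A_\sigma$ is cofinal. There is a cone $C$ on which $\mc{H}_x$ is PAC-learnable and $T(\mc{H}_x) \subseteq T$. By Lemma \ref{lem:intersect} there is $x_0 \in C \cap \bigcap_{\sigma \in T} A_\sigma$, and then $T(\mc{H}_{x_0}) = T$.

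Let $A$ be a PAC learner for $\mc{H}_{x_0}$ with sample size function $M$. For every $x \in C$ and every $\mc{D}$,
\[ L_{\mc{D}}(\mc{H}_{x_0}) = L_{\mc{D}}([T]) \leq L_{\mc{D}}(\mc{H}_x). \]
So $A$ and $M$ work for $\mc{H}_x$ too. They are coded by reals, so they are $x$-computable on a cone.
\end{proof}

\section{Negative results}\label{sec:neg}

We now show that the definability assumptions in Theorems \ref{thm:main} and \ref{thm:improper} are needed. All classes in this section are binary.

\subsection{Families which are not Borel}

We use a diagonal construction in the style of \cite{Ste,DKRS}. Computably partition $\N$ into finite blocks $I_{d,e}$, for $d,e \in \N$, with $|I_{d,e}| = d+1$. Identify the labellings of $I_{d,e}$ with the numbers below $2^{d+1}$. For a real $r$, let $\mc{K}^r$ consist of the zero function $\mathbf{0}$ together with, for each $d$ and each $e$ such that $\Phi^r_e(e)$ halts, the function which labels $I_{d,e}$ by $\Phi^r_e(e) \bmod 2^{d+1}$ and vanishes elsewhere.

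This class is c.e.-represented relative to $r$. Its members have pairwise disjoint supports, so its VC dimension is at most $1$. A total function $f$ is \textit{DNC$^r$} if $f(e) \neq \Phi^r_e(e)$ whenever the latter halts. No such function is $r$-computable.

\begin{lemma}\label{lem:dnc}
If $\mc{K}^r$ is improperly CPAC$^x$-learnable, then $x$ computes a DNC$^r$ function.
\end{lemma}
\begin{proof}
Let $w$ be an $x$-computable $d$-witness, from Theorem \ref{thm:witness}. Then $e \mapsto w(I_{d,e})$ is DNC$^r$.
\end{proof}

Using choice, pick a representative $r(x)$ of each Turing degree and put $\mc{H}_x = \mc{K}^{r(x)}$. This family is degree-invariant, c.e.-represented, and PAC-learnable, but it is not improperly CPAC$^x$-learnable for any $x$. So the conclusion of \cite[Theorem 4.5]{AHT}, proved there under AD, fails in every model of ZFC. The example also shows that \cite[Theorem 4.1]{AHT} needs the Borel assumption which is implicit in its proof. For definable families the answer depends on large cardinals.

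\begin{theorem}\label{thm:equiv}
The following are equivalent.
\begin{enumerate}
\item Analytic determinacy.
\item Theorem \ref{thm:main} holds for all degree-invariant analytic and coanalytic families.
\item If $\mc{H}_x$ is a degree-invariant analytic family, and each $\mc{H}_x$ is c.e.-represented relative to $x$ with VC dimension at most $1$, then $\mc{H}_x$ is properly CPAC$^x$-learnable on a cone.
\item If $\mc{H}_x$ is a degree-invariant coanalytic family, and each $\mc{H}_x$ is c.e.-represented relative to $x$ with VC dimension at most $1$, then $\mc{H}_x$ is improperly CPAC$^x$-learnable on a cone.
\end{enumerate}
\end{theorem}

In particular, (3) and (4) fail if $V = L$. When analytic determinacy fails, Harrington's theorem gives one bit of information about a degree which does not stabilize on a cone. One bit can be built into a learner, so it does not obstruct learning. We need infinitely many bits which can be set independently.

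\begin{theorem}\label{thm:onto}
Suppose that $c^\sharp$ does not exist for some real $c$. Then there are a degree-invariant set $P \subseteq 2^\N$ and a function $t \colon P \to 2^\N$ such that:
\begin{enumerate}
\item $t(x) = t(y)$ whenever $x \equiv_T y$ are in $P$;
\item each set $\{x \in P : t(x)(j) = i\}$ is coanalytic;
\item for all reals $a$ and $r$ there is $x \in P$ with $x \geq_T a$ and $t(x) = r$.
\end{enumerate}
\end{theorem}

We prove this in Section \ref{sec:onto}. Both that proof and the proof of Theorem \ref{thm:equiv} use a standard form of Friedberg's jump inversion theorem \cite{Fri}, whose last clause is due to Demuth and Ku\v{c}era \cite{DK}. Recall that $y$ is \textit{1-generic relative to $d$} if, for every $d$-c.e.\ set of strings, some initial segment of $y$ is either in the set or has no extension in it. Such a $y$ satisfies $(d \oplus y)' \equiv_T d' \oplus y$.

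\begin{lemma}\label{lem:friedberg}
Let $r \not\leq_T d$ and $z \geq_T d' \oplus r$. There is a $y$, 1-generic relative to $d$, such that $d' \oplus y \equiv_T z$ and $r \not\leq_T d \oplus y$. Moreover, $d \oplus y$ computes no DNC$^d$ function.
\end{lemma}
\begin{proof}
Build $y$ by finite extensions. At stage $e$, first pass to the first extension found in the $e$th $d$-c.e.\ set of strings, if there is one. Next ask whether there are extensions $\tau_0,\tau_1$ and a number $n$ such that $\Phi_e^{d \oplus \tau_0}(n)$ and $\Phi_e^{d \oplus \tau_1}(n)$ halt with different values. If so, take the first such triple found and pass to the first $\tau_i$ whose value differs from $r(n)$. If not, then $\Phi_e^{d \oplus y}$ will be either non-total or $d$-computable. In both cases $\Phi_e^{d \oplus y} \neq r$. Finally, append the bit $z(e)$.

The construction is $z$-computable. Since $\tau_0$ and $\tau_1$ are incompatible, $d' \oplus y$ can retrace it and recover $z$.

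Suppose that $\Phi_k^{d \oplus y}$ is DNC$^d$. By genericity, there is an initial segment $\sigma$ of $y$ with no extension $\tau$ such that, for some $e$, the computations $\Phi_k^{d \oplus \tau}(e)$ and $\Phi^d_e(e)$ halt with the same value. Given $e$, search for $\tau$ extending $\sigma$ such that $\Phi_k^{d \oplus \tau}(e)$ halts, and output that value. This defines a $d$-computable DNC$^d$ function, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equiv}]
That (1) implies (2) is part of Theorem \ref{thm:main}, and (2) clearly implies (3) and (4). Suppose that (1) fails. By \cite{Mar70}, some real has no sharp. Take $P$ and $t$ from Theorem \ref{thm:onto}, and let
\[ Q = \{ (x,r) : r \leq_T x,\ x' \in P, \text{ and } t(x')(j) = r(j) \text{ for all } j \}. \]
This set is coanalytic. For each $x$ there is at most one $r$ with $(x,r) \in Q$, and both its existence and its value depend only on the degree of $x$. Writing $\mathbf{1}_n$ for the indicator function of $\{n\}$, define
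\begin{align*}
\mc{G}_x &= \{\mathbf{0}\} \cup \{ \mathbf{1}_n : \forall r \leq_T x \ ((x,r) \in Q \rightarrow n \in r') \}, \\
\mc{H}_x &= \{\mathbf{0}\} \cup \{ h : \exists r \leq_T x \ ((x,r) \in Q \wedge h \in \mc{K}^r) \}.
\end{align*}
Quantifiers over $r \leq_T x$ are quantifiers over indices, so $\mc{G}_x$ is an analytic family and $\mc{H}_x$ is a coanalytic family. Both are degree-invariant.

If $(x,r) \in Q$, then $\mc{G}_x = \{\mathbf{0}\} \cup \{\mathbf{1}_n : n \in r'\}$ and $\mc{H}_x = \mc{K}^r$. If there is no such $r$, then $\mc{G}_x = \{\mathbf{0}\} \cup \{\mathbf{1}_n : n \in \N\}$ and $\mc{H}_x = \{\mathbf{0}\}$. In either case both classes are c.e.-represented relative to $x$ and have VC dimension at most $1$.

Let $a$ be any real. Choose $z \in P$ with $z \geq_T a'$ and $t(z) = a$. Apply Lemma \ref{lem:friedberg} with $d = a$ and $r = a'$, and let $x = a \oplus y$. Then $x' \equiv_T z$, so $(x,a) \in Q$. Also, $x$ computes neither $a'$ nor a DNC$^a$ function. By Lemma \ref{lem:dnc}, $\mc{H}_x = \mc{K}^a$ is not improperly CPAC$^x$-learnable.

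For $\mc{G}_x$ we argue as in \cite{AAB}. Suppose that $A$ is an $x$-computable proper PAC learner with sample size function $M$, and fix $m \geq 1$ with $m \geq M(1/2,1/2)$. Let $S_n$ consist of $m$ copies of $(n,1)$. If $n \in a'$, then the PAC guarantee for the point mass at $(n,1)$ gives $A(S_n)(n) = 1$. If $n \notin a'$, then $A(S_n)(n) = 0$ because $A$ is proper. So $a' \leq_T x$, a contradiction.

As $a$ was arbitrary and $x \geq_T a$, both (3) and (4) fail.
\end{proof}

\subsection{An invariant function taking every value on every cone}\label{sec:onto}

Fix a real $c$ such that $c^\sharp$ does not exist. To prove Theorem \ref{thm:onto}, we attach to certain degrees an infinite sequence of countable ordinals. We show that on each cone there is an uncountable set $X$ such that every increasing sequence from $X$ occurs. Since $c^\sharp$ does not exist, some formula distinguishes between tuples from $X$, and its truth values will be the bits of $t$.

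We write $\omega_1^x$ for the least ordinal with no $x$-computable copy, and $x^{(\beta)}$ for the $\beta$th jump of $x$ when $\beta < \omega_1^x$. The degree of $x^{(\beta)}$ depends only on $\beta$ and the degree of $x$, and it is monotone in both. An ordinal $\gamma$ is \textit{$a$-admissible} if $L_\gamma[a]$ is admissible. The set $\mathbb{A}_x = L_{\omega_1^x}[x]$ is the least admissible set containing $\omega$ and $x$. Its reals are those hyperarithmetic in $x$, and each of its elements is countable in it. See \cite{Sac90,Bar} for this material and for (F3), (F4), and (F6) below.

\begin{enumerate}[label=(F\arabic*)]
\item (Silver; see \cite{Har} and \cite[Theorem 3.6]{CS}, relativized to $c$.) Since $c^\sharp$ does not exist, for every $a \geq_T c$ some $a$-admissible ordinal is not a cardinal of $L[c]$.
\item (Sacks \cite{Sac76}.) Every countable $a$-admissible ordinal above $\omega$ is $\omega_1^b$ for some $b \geq_T a$.
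\item (Gandy.) Every non-empty $\Sigma^1_1(b)$ set has a member $y$ with $\omega_1^{b \oplus y} = \omega_1^b$.
\item (Spector.) If $z$ is hyperarithmetic in $x$, then $\omega_1^z \leq \omega_1^x$.
\item (See Macintyre \cite{Mac}.) If $\xi < \omega_1^b$ and $y$ is 1-generic relative to $b^{(\xi+1)}$, then $(b \oplus y)^{(\xi)} \leq_T b^{(\xi+1)} \oplus y$.
\item (Spector--Gandy.) For each $\Sigma_1$ formula $\psi$, the set $\{x \geq_T c : \mathbb{A}_x \models \psi(x,c)\}$ is coanalytic.
\end{enumerate}

\begin{definition}
Let $\lambda(x)$ be the least limit ordinal $\beta > \omega$ such that $(L_\beta[c],\in)$ has no $x$-computable copy. Call $x$ \textit{good} if $x \geq_T c$ and $\lambda(x) < \omega_1^x$. For good $x$, let $Jx = x^{(\lambda(x))}$.
\end{definition}

\noindent The ordinal $\lambda(x)$ is countable, and $x \leq_T y$ implies $\lambda(x) \leq \lambda(y)$. Goodness and the degree of $Jx$ depend only on the degree of $x$. The reals above $c$ which are not good form a version of the analytic set used in \cite{Har,Sam}, and the next lemma adapts ideas from those papers. It says that $Jx$ can be made arbitrarily strong while $\lambda(x)$ stays bounded.

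\begin{lemma}\label{lem:bounded}
For every real $a$ there is a countable ordinal $\theta$ with the following property. For every real $z$ there is a good $x \geq_T a$ with $\lambda(x) \leq \theta$ and $z \leq_T Jx$.
\end{lemma}
\begin{proof}
We may assume that $a \geq_T c$. By (F1) there are an $a$-admissible ordinal $\gamma$, an infinite $\alpha < \gamma$, and a well-ordering $W$ of $\alpha$ of type $\gamma$, with $W \in L_\theta[c]$ for some limit $\theta > \gamma$. By collapsing a countable elementary submodel of a large level of $L[a]$, we may take $\gamma$ and $\theta$ to be countable.

By (F2), take $b_0 \geq_T a$ with $\omega_1^{b_0} = \gamma$. The set of reals which compute every real hyperarithmetic in $b_0$ is non-empty and $\Sigma^1_1(b_0)$. By (F3) it has a member $b$ with $\omega_1^b = \gamma$. For each infinite $\beta < \gamma$, the set $L_\beta[c]$ lies in $\mathbb{A}_{b_0}$ and so has a copy hyperarithmetic in $b_0$. Therefore $\lambda(b) \geq \gamma$.

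Fix a $b$-computable well-ordering $\prec$ of $\N$ of type $\alpha$, and let $\pi \colon (\N,\prec) \to \alpha$ be the isomorphism. Let $r$ be the real coding $\{(i,j) : (\pi(i),\pi(j)) \in W\}$. This is a well-ordering of type $\omega_1^b$, so by (F4) $r$ is not hyperarithmetic in $b$.

We claim that there is $\xi < \gamma$ such that
\begin{equation}\label{eq:decode}
r \leq_T (b \oplus E)^{(\xi)} \quad \text{for every copy $E$ of } (L_\theta[c],\in).
\end{equation}
By effective recursion along $\prec$, define $b$-computable infinitary formulas
\[ \psi_i(v) \;:=\; \forall w \, \Big( w \in v \leftrightarrow \bigvee_{j \prec i} \psi_j(w) \Big). \]
Their ranks are bounded below $\omega_1^b$, since $\alpha < \omega_1^b$. By induction, $\psi_i$ defines the ordinal $\pi(i)$ in $L_\theta[c]$. So $(i,j) \in r$ exactly when $E$ satisfies
\[ \exists v\, \exists w \, \big(\psi_i(v) \wedge \psi_j(w) \wedge (v,w) \in W\big), \]
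where the element of $E$ representing $W$ is a fixed parameter. Satisfaction in $E$ of a $b$-computable sequence of formulas of rank bounded below $\omega_1^b$ is computable from $(b \oplus E)^{(\xi)}$, for some $\xi < \omega_1^b$ independent of $E$ \cite[Chapter 7]{AK}. This proves the claim.

Let $d = b^{(\xi+1)}$, so that $r \not\leq_T d$. Given $z$, increase it so that $z \geq_T d' \oplus r$ and $\omega_1^z > \theta$. Take $y$ from Lemma \ref{lem:friedberg} and put $x = b \oplus y$. By (F5), $x^{(\xi)} \leq_T d \oplus y$, so $r \not\leq_T x^{(\xi)}$. By \eqref{eq:decode}, $x$ computes no copy of $L_\theta[c]$. Thus
\[ \gamma \leq \lambda(b) \leq \lambda(x) \leq \theta. \]
On the other hand, $z \leq_T d' \oplus y \leq_T x^{(\xi+2)}$. By (F4), $\omega_1^x \geq \omega_1^z > \theta$, so $x$ is good. Finally $\xi + 2 < \gamma \leq \lambda(x)$, so $z \leq_T Jx$.
\end{proof}

Since $\lambda(x)$ is bounded, Borel determinacy is enough to invert $J$ continuously.

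\begin{lemma}\label{lem:inverse}
For every real $a$ there are a countable ordinal $\beta$, a real $s$, and a continuous $g \colon 2^\N \to 2^\N$ such that for every $z$, the real $g(z)$ is good and
\[ g(z) \geq_T a, \qquad \lambda(g(z)) = \beta, \qquad J(g(z)) \equiv_T s \oplus z. \]
\end{lemma}
\begin{proof}
Take $\theta$ from Lemma \ref{lem:bounded}. For $\beta \leq \theta$ and $e \in \N$, let $A_{\beta,e}$ be the set of $w$ such that $\Phi_e^w$ is a good real $x \geq_T a$ with $\lambda(x) = \beta$ and $x^{(\beta)} \equiv_T w$.

These sets are Borel. Indeed, for fixed countable $\beta$, the condition $\lambda(x) = \beta$ is Borel because the isomorphism class of each countable structure is Borel \cite[Section 16.C]{Kec}. The condition that $o$ is a notation for $\beta$ relative to $x$ is Borel, and for such $o$, being the jump hierarchy of $x$ along $o$ is an arithmetic condition.

Since $x \leq_T Jx$, Lemma \ref{lem:bounded} says that the union of these countably many sets is cofinal. So some $A_{\beta,e}$ is cofinal. Take $s$ for it from Lemma \ref{lem:martin}, and put $g(z) = \Phi_e^{\,s * (s \oplus z)}$. This function is total and computable relative to $s$, hence continuous. It has the required properties because $s*(s \oplus z)$ lies in $A_{\beta,e}$ and has the same degree as $s \oplus z$.
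\end{proof}

Let $P$ be the set of $x$ such that $x, Jx, J^2x, \ldots$ are all defined and good. For $x \in P$ put $\lambda_n(x) = \lambda(J^n x)$. The set $P$ is degree-invariant, and each $\lambda_n(x)$ depends only on the degree of $x$.

\begin{lemma}\label{lem:sequences}
For every real $a$ there is an uncountable set $X$ of countable limit ordinals above $\omega$ such that every strictly increasing $\omega$-sequence from $X$ equals $(\lambda_n(x))_{n \in \N}$ for some $x \in P$ with $x \geq_T a$.
\end{lemma}
\begin{proof}
By recursion on $\eta < \omega_1$, choose a real $a_\eta$ and let $\beta_\eta$, $s_\eta$, $g_\eta$ be given by Lemma \ref{lem:inverse} for $a_\eta$. We choose $a_\eta$ to compute $a$ and, for every $\zeta < \eta$, both $s_\zeta$ and a copy of $L_\beta[c]$ for each infinite $\beta \leq \beta_\zeta$. These are countably many requirements. They ensure that $\beta_\eta \geq \lambda(a_\eta) > \beta_\zeta$ for $\zeta < \eta$. Let $X = \{\beta_\eta : \eta < \omega_1\}$.

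Let $\eta_0 < \eta_1 < \cdots$ be given. For each $N$, the set
\[ \{ (x_n) \in (2^\N)^\N : x_n = g_{\eta_n}(x_{n+1}) \text{ for all } n < N \} \]
is closed and non-empty, and these sets decrease with $N$. By compactness there is a sequence with $x_n = g_{\eta_n}(x_{n+1})$ for all $n$. Each $x_n$ is good, computes $a_{\eta_n}$, and has $\lambda(x_n) = \beta_{\eta_n}$. Since $x_{n+1} \geq_T a_{\eta_{n+1}} \geq_T s_{\eta_n}$, we have
\[ Jx_n \equiv_T s_{\eta_n} \oplus x_{n+1} \equiv_T x_{n+1}. \]
So $x_0 \in P$, $x_0 \geq_T a$, and $\lambda_n(x_0) = \beta_{\eta_n}$ for all $n$.
\end{proof}

Let $\varphi(v_0,\ldots,v_{k-1})$ be a first-order formula in the language with $\in$ and a predicate for $c$. Put $\chi_\varphi(\beta_0,\ldots,\beta_k) = 1$ if $\beta_0 < \cdots < \beta_k$ and
\[ (L_{\beta_k}[c],\in,c) \models \varphi(\beta_0,\ldots,\beta_{k-1}), \]
and put $\chi_\varphi(\beta_0,\ldots,\beta_k) = 0$ otherwise. A \textit{tail} of $X \subseteq \omega_1$ is a set $X \setminus \alpha$ with $\alpha < \omega_1$.

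\begin{lemma}\label{lem:formula}
Let $X$ be an uncountable set of countable limit ordinals above $\omega$. There is a formula $\varphi$ such that $\chi_\varphi$ takes both values on increasing tuples from every tail of $X$.
\end{lemma}
\begin{proof}
We use the standard theory of indiscernibles \cite[Chapter 18]{Jec}, relativized to $c$. Suppose there is no such formula. As there are countably many formulas, there is a single tail $X'$ on whose increasing tuples every $\chi_\varphi$ is constant. Let $\Sigma$ be the set of formulas for which the constant value is $1$.

Let $\alpha$ be a countably infinite ordinal. The first $\alpha$ elements of $X'$ are indiscernibles satisfying $\Sigma$ in $L_\beta[c]$, where $\beta$ is the next element of $X'$. So $\Sigma$ is an Ehrenfeucht--Mostowski set. Its model generated by $\alpha$ indiscernibles is isomorphic to a Skolem hull in $L_\beta[c]$, and hence is well-founded.

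The model generated by $\omega_1$ indiscernibles is then also well-founded, since a descending sequence would involve only countably many indiscernibles. By condensation it is isomorphic to a limit level of $L[c]$, which therefore has an uncountable set of indiscernibles. This implies that $c^\sharp$ exists, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:onto}]
For each real $a$, choose $X_a$ by Lemma \ref{lem:sequences} and then $\varphi_a$ by Lemma \ref{lem:formula}. There are countably many formulas, so some $\varphi(v_0,\ldots,v_{k-1})$ equals $\varphi_a$ for a cofinal set of $a$. For $x \in P$ define
\[ t(x)(j) = \chi_\varphi\big(\lambda_{j(k+1)}(x), \ldots, \lambda_{j(k+1)+k}(x)\big). \]
Property (1) is immediate.

For (3), increase $a$ so that $\varphi_a = \varphi$. Choose increasing $(k+1)$-tuples from $X_a$, each lying above the previous ones, such that $\chi_\varphi$ has value $r(j)$ on the $j$th tuple. By Lemma \ref{lem:sequences}, their concatenation is $(\lambda_n(x))_{n}$ for some $x \in P$ above $a$. Then $t(x) = r$.

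It remains to prove (2). Let $x \geq_T c$. We claim that the following relations, on reals $v,w$ and ordinals in $\mathbb{A}_x$, are $\Sigma_1$ over $\mathbb{A}_x$, by formulas with parameter $c$ which do not depend on $x$:
\begin{enumerate}[label=(\alph*)]
\item $\beta = \lambda(v)$;
\item $w$ is the $\beta$th jump of $v$ along some notation for $\beta$ relative to $v$;
\item $\chi_\varphi(\beta_0,\ldots,\beta_k) = i$.
\end{enumerate}
For (b) and (c), this holds because the notations of height at most $\beta$, the jumps along them, the levels $L_\beta[c]$, and satisfaction in those levels are all defined by $\Sigma$-recursion.

For (a), let $E$ be a binary relation on $\N$ and $N$ a transitive set, both in $\mathbb{A}_x$. By $\in$-recursion on $N$, let $f(p)$ be the least number whose set of $E$-predecessors is $\{f(q) : q \in p\}$, or $0$ if there is none. Then $E$ is a copy of $(N,\in)$ if and only if this particular $f$ is an isomorphism. So being a copy is $\Delta_1$ over $\mathbb{A}_x$. The other quantifiers in the definition of $\lambda(v)$ range over indices and over ordinals below $\beta$, so (a) is $\Delta_1$. This proves the claim.

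If $v$ is good, then $v$ and $Jv$ are hyperarithmetic in each other, so $\mathbb{A}_{Jv} = \mathbb{A}_v$. By induction on $n$, the reals $x, Jx, \ldots, J^n x$ are all defined and good if and only if $\mathbb{A}_x$ contains reals $x_0 = x, x_1, \ldots, x_n$ and ordinals $\beta_0,\ldots,\beta_n$ such that $\beta_l = \lambda(x_l)$ for $l \leq n$, and $x_{l+1}$ is a $\beta_l$th jump of $x_l$ for $l < n$. For any such witnesses, $\beta_l = \lambda(J^l x)$.

This is a $\Sigma_1$ statement over $\mathbb{A}_x$. It remains so if we also prescribe the value of $\chi_\varphi$ on a block of the $\beta_l$. By (F6), each such statement defines a coanalytic set of $x$. The set $\{x \in P : t(x)(j) = i\}$ is a countable intersection of these sets, and so it is coanalytic.
\end{proof}

We end with two questions. For a general coanalytic family, the sets $A_\sigma$ in the proof of Theorem \ref{thm:improper} are $\boldsymbol{\Sigma}^1_2$. So the coanalytic version of that theorem follows from the cone theorem for $\boldsymbol{\Sigma}^1_2$ sets, and by Theorem \ref{thm:equiv} it implies analytic determinacy.

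\begin{question}
What is the exact strength of Theorem \ref{thm:improper} for all coanalytic families?
\end{question}

\begin{question}
Over ZF, does Theorem \ref{thm:main} for arbitrary degree-invariant families follow from the cone theorem for arbitrary sets of degrees? Does it imply that theorem?
\end{question}

\end{document}
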